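# Instance-optimal mirror descent method for stochastic multi-objective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Multi-gradient Stochastic Mirror Descent (MSMD) method of Yang, Tang, Lv, He and Yang estimates the steepest common descent direction of $m$ objectives using one sample per inner step. Its bound on the mean squared error after $S$ steps is $O(m\sqrt{\ln m/S})$. We propose a method with the same cost per step whose output is, with high probability, the *exact* steepest direction of a Jacobian within $\tilde O(\sqrt{\ln m/S})$ of the true one. The mean squared error is then $\tilde O(\ln m/S)$ at every point, with a constant that depends on the Jacobian and is always finite. The guarantee matches a lower bound at each individual Jacobian, up to logarithmic factors in the sample size. The method never forms a Jacobian, uses each sample once, stores $O(n+m)$ numbers, and extends to noise of infinite variance. Its outer iteration increases no objective and converges at the rate $O(1/K)$ with $S=\tilde O(K\ln m)$, compared with $O(1/\sqrt K)$ and $S=(K+1)^2$ for MSMD.

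## 1 Introduction

Multi-objective optimization (MOO) asks for a point at which several functions cannot be improved together. The multiple gradient descent algorithm (MGDA) [2] approaches such a point along the steepest common descent direction. This direction is a nonlinear function of the Jacobian, and in general it is only $1/2$-Hölder continuous [6, 8, 12].

In stochastic multi-objective optimization (SMOO) the direction must be estimated from samples. One approach solves the direction subproblem for an estimated Jacobian [3, 4]. For batches of size $S$, the per-iterate bounds on the squared direction error in [6, 8] have order $S^{-1/2}$. Huang and Chen [8] prove Lipschitz continuity of the direction when the gradients are uniformly affinely independent, which is impossible if $m>n+1$. Chen [7] and Huang and Chen [8] obtain the stationarity rate $\tilde O(1/K)$ with linearly growing batches. Rates of this order are also known for the direction error averaged over a run [9, Table 1], but they give no rate in $S$ at a fixed nonstationary point. Under an additional mean-square smoothness assumption, tracking the whole Jacobian gives faster convergence to stationarity [10].

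A second approach updates the weights of the objectives by stochastic iterations [5, 6, 11]. Yang et al. [1] apply stochastic mirror descent [24] to the saddle point form of the subproblem. Their MSMD method needs only two matrix-vector products per sample. Their Theorem 4.1 bounds the squared direction error by a duality gap of order $S^{-1/2}$, and their Corollary 4.1 deduces the stationarity rate $O(1/\sqrt K)$ with $S=(K+1)^2$.

We keep this cost per sample and replace the duality gap guarantee by a backward error guarantee. The resulting Incremental MSMD (IMSMD) method has three properties.

1. With $\tilde O((\delta^2/\varepsilon^2+C/\varepsilon)\ln m)$ samples, it returns the exact steepest direction for gradients that are each within $\varepsilon$ of the true ones (Theorem 4.1). Here $\delta^2$ bounds the variance and $C$ the gradient norms. A finite $p$-th moment with $p>1$ suffices, with a different exponent.
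2. Its squared direction error decays like $\tilde O(1/S)$ at every Jacobian (Corollary 4.1). It adapts to the sensitivity of that Jacobian without knowing it, and is locally minimax (Theorem 6.1).
3. It reaches an approximately stationary point with this guarantee at every iteration and without increasing any objective (Theorem 4.2). The leading term of the total cost, including its factor $\ln m$, is optimal among such methods up to logarithms that do not involve $m$ (Theorem 6.2).

**Table 1.** Guarantees under bounded variance. The last column counts products needed for $\varepsilon$-stationarity. The constant $\kappa(G)$ is finite for every Jacobian $G$.

| Method | Squared direction error | Products per sample | Total products |
|---|---|---|---|
| MSMD [1] | $O(m\sqrt{\ln m/S})$ | $2$ | $\mathrm{poly}(m)\,\varepsilon^{-12}$ |
| Mini-batch methods [6, 7, 8] | $\mathrm{poly}(m)/\sqrt S$ | $m$ | $\tilde O(m^2\varepsilon^{-4})$, by [8, Theorem 1] |
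| IMSMD | $\tilde O(\min\{\kappa(G)^2\ln m/S,\ \sqrt{\ln m/S}\})$ | $2$ | $\tilde O(\varepsilon^{-4}\ln m)$ |

The exponent $\varepsilon^{-4}$ for stationarity alone is not new. Also, a mini-batch direction has a small backward error by construction, so our Lemma 2.1 sharpens its analysis as well. The main contribution is to obtain that property in one pass, without computing or storing the individual gradients.

Several ingredients come from earlier work. The iteration and its Lyapunov function are modeled on smoothed fictitious play [14], whose deterministic linear rate is proved in [15]. The prediction step is that of optimistic mirror descent [16]. Sampling on differences of iterates is taken from variance reduction [17, 18], and the use of truncation with local norms from [18, 19]. Our rounding step resembles the passage to well-supported equilibria in [25].

Section 2 gives the preliminaries, Section 3 the method, and Section 4 its analysis. Section 5 treats preferences, Section 6 proves the lower bounds, and Section 7 concludes.

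## 2 Preliminaries

Let $[m]=\{1,\dots,m\}$ with $m\ge2$. Let $\Delta^m$ be the standard simplex and $\mathbb B$ the Euclidean unit ball of $\mathbb R^n$. For vectors, $\|\cdot\|$ is the Euclidean norm. For a matrix $G=(g_1,\dots,g_m)\in\mathbb R^{n\times m}$ we put $\|G\|=\max_i\|g_i\|$, so that
$$\|Gq\|\le\|G\|\,\|q\|_1,\qquad \|G^\top u\|_\infty\le\|G\|\,\|u\|.$$
The notation $\tilde O$ hides constants depending on the moment order $p$, and powers of the logarithms of $(C+\delta)/\varepsilon$, $S$, $K$ and the inverse failure probability. It hides no dependence on $m$ or $n$.

### 2.1 Deterministic multi-objective optimization

We minimize $F=(f_1,\dots,f_m)$ over $\mathbb R^n$ and write $\nabla F(x)=(\nabla f_1(x),\dots,\nabla f_m(x))$. The steepest common descent direction of a Jacobian $G$ is
$$d(G)=\arg\min_{d\in\mathbb R^n}\ \max_{i\in[m]}\ \langle g_i,d\rangle+\tfrac12\|d\|^2 .$$
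The vector $-d(G)$ is the point of least norm in $G\Delta^m$ [2]. Hence
$$d=d(G)\iff -d\in G\Delta^m\ \text{ and }\ \langle g_i,d\rangle\le-\|d\|^2\ \text{ for all }i. \tag{1}$$
A point $x$ is Pareto stationary if $d(\nabla F(x))=0$, and $\varepsilon$-stationary if $\|d(\nabla F(x))\|\le\varepsilon$. Since $\|d(G)\|=\min_{\lambda\in\Delta^m}\|G\lambda\|$, we have, as observed in [7],
$$\big|\,\|d(G')\|-\|d(G)\|\,\big|\le\|G'-G\|. \tag{2}$$

**Definition 2.1.** A vector $\hat d$ is an *$\varepsilon$-backward direction* for $G$ if $\hat d=d(G')$ for some $G'$ with $\|G'-G\|\le\varepsilon$. The *local modulus* of $G$ is
$$\omega_G(\varepsilon)=\sup\{\|d(G')-d(G)\|:\ \|G'-G\|\le\varepsilon\}.$$

Let $\Lambda=\{\lambda\in\Delta^m:G\lambda=-d(G)\}$. Hoffman's theorem [13] states that the distance to the solution set of a feasible linear system is at most a constant times the residual. Thus there is a smallest finite $H(G)\ge0$ such that
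$$\min_{\lambda\in\Lambda}\|\lambda'-\lambda\|_1\le H(G)\,\|G\lambda'+d(G)\|\qquad\text{for all }\lambda'\in\Delta^m .$$
Put $\kappa(G)=1+2H(G)\|d(G)\|$.

**Lemma 2.1.** For every $G$ and every $\varepsilon>0$,
$$\omega_G(\varepsilon)\le\min\Big\{\kappa(G)\,\varepsilon,\ \ \varepsilon+\sqrt{2\|d(G)\|\varepsilon}\Big\}.$$

*Proof.* Let $G'=G+E$ with $\|E\|\le\varepsilon$. Write $d=d(G)$, $d'=d(G')=-G'\lambda'$ with $\lambda'\in\Delta^m$, and $D=\|d'-d\|$. Let $\lambda\in\Lambda$ be nearest to $\lambda'$ in the $\ell_1$-norm. By (1),
$$\langle G'\lambda+d',d'\rangle\le0,\qquad\langle G\lambda'+d,d\rangle\le0 .$$
Substitute $G'\lambda=-d+E\lambda$ and $G\lambda'=-d'-E\lambda'$, and add the two inequalities:
$$D^2\le\langle E\lambda,d-d'\rangle+\langle E(\lambda'-\lambda),d\rangle\le\varepsilon D+\varepsilon\|d\|\,\|\lambda'-\lambda\|_1 .$$
The estimate $\|\lambda'-\lambda\|_1\le2$ gives the second bound. For the first we may assume $D\ge\varepsilon$. Then $\|\lambda'-\lambda\|_1\le H(G)(D+\varepsilon)\le2H(G)D$, so $D\le\kappa(G)\varepsilon$. ∎

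In particular $d(\cdot)$ is continuous, and the supremum defining $\omega_G$ is attained.

### 2.2 Stochastic multi-objective optimization

A sample $\xi$ determines a stochastic Jacobian $\nabla F(x;\xi)$. A *product* is an evaluation of $\nabla F(x;\xi)q$ or $\nabla F(x;\xi)^\top u$, that is, one reverse or one forward pass of automatic differentiation.

The analysis in [1] controls the duality gap of the subproblem. Its constant includes a Bregman diameter that is infinite for the entropy on the whole simplex; in Table 1 we treat that diameter as an absolute constant.

A gap bound alone cannot exploit Lemma 2.1. For example, if $G=(e_1,e_1)$, then $\omega_G(\varepsilon)\le\varepsilon$. Yet $-e_1+\sqrt{2\varepsilon}\,e_2$ has gap $\varepsilon$ and lies at distance $\sqrt{2\varepsilon}$ from $d(G)$.

### 2.3 Mirror maps

Fix $a,\tau>0$. On $Z=\mathbb B\times\Delta^m$, the function
$$R(u,\lambda)=\frac a2\|u\|^2+\tau\sum_i\lambda_i\ln\lambda_i$$
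is $1$-strongly convex for the norm $\|(u,\lambda)\|_Z^2=a\|u\|^2+\tau\|\lambda\|_1^2$. For $w=(v,y)\in\mathbb R^n\times\mathbb R^m$, let $R^*(w)=\max_{z\in Z}\{\langle w,z\rangle-R(z)\}$. The maximizer is
$$Q(w)=(\hat u,\hat\lambda),\qquad \hat u=\frac{v}{\max\{a,\|v\|\}},\qquad\hat\lambda_i=\frac{e^{y_i/\tau}}{\sum_je^{y_j/\tau}}.$$
Define $V(z,w)=R(z)+R^*(w)-\langle w,z\rangle$. For $z=(u,\lambda)\in Z$, strong convexity and Pinsker's inequality give
$$V(z,w)\ \ge\ \frac a2\|u-\hat u\|^2+\tau\,\mathrm{KL}(\lambda\|\hat\lambda)\ \ge\ \frac12\|z-Q(w)\|_Z^2. \tag{3}$$

For $r=(r^v,r^y)$ and $\lambda\in\Delta^m$, define the seminorm
$$|r|_\lambda^2=\frac1a\|r^v\|^2+\frac1\tau\sum_i\lambda_i(r_i^y)^2 .$$

**Lemma 2.2.** If $Q(w)=(\hat u,\hat\lambda)$ and $\|r^y\|_\infty\le\tau$, then $V(Q(w),w+r)\le|r|^2_{\hat\lambda}$.

*Proof.* The left side equals $R^*(w+r)-R^*(w)-\langle r,Q(w)\rangle$. Its Euclidean part is at most $\|r^v\|^2/(2a)$, because the conjugate of an $a$-strongly convex function is $1/a$-smooth. Its entropy part is $\tau\ln\sum_i\hat\lambda_ie^{r^y_i/\tau}-\langle\hat\lambda,r^y\rangle$. Now use $e^t\le1+t+t^2$ for $|t|\le1$, and $\ln(1+t)\le t$. ∎

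## 3 Our Method

**Assumption 3.1.** Each $f_i$ is bounded below and has an $L$-Lipschitz gradient.

**Assumption 3.2.** Samples are independent. There are $p\in(1,2]$ and $\delta\ge0$ such that, for all $x$ and $i$,
$$\mathbb E\,\nabla f_i(x;\xi)=\nabla f_i(x),\qquad\mathbb E\|\nabla f_i(x;\xi)-\nabla f_i(x)\|^p\le\delta^p .$$

The noises of different objectives may be arbitrarily dependent. Put $p'=p/(p-1)$.

Let $C>0$ bound $\|\nabla F(x)\|$ on the set $\{x:F(x)\le F(x_0)\}$. Such a constant exists without further assumptions, since $\|\nabla f_i(x)\|^2\le2L(f_i(x)-\inf f_i)$. The setting of [1] has $p=2$ and an additional bound $C_f^2$ on the second moments of the stochastic gradients. There one may take $C=C_f$ and $\delta\le C_f$.

Fix $x$, let $G=\nabla F(x)$, and define the skew-symmetric map $A(u,\lambda)=(-G\lambda,\ G^\top u)$. The equations
$$z=Q(w),\qquad w=Az$$
are a smoothed form of (1), in which $v$ is the direction and $u$ its normalization.

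We maintain $w\approx Az$ by applying each sample only to the *increment* of $z$. Earlier sampling errors are never corrected, so they become a perturbation of the problem. As the increments shrink, this perturbation stops changing, and the iteration solves the perturbed problem at a linear rate.

**Truncated products.** Let $\mathsf g_i=\nabla f_i(x;\xi)$, let $h=(h^u,h^\lambda)\in\mathbb R^n\times\mathbb R^m$, and let $M>0$. Set
$$\theta_i=\mathbf 1\big\{|\langle\mathsf g_i,h^u\rangle|\le M\|h^u\|\big\},\qquad\theta_0=\mathbf 1\Big\{\Big\|\sum_i\theta_ih^\lambda_i\mathsf g_i\Big\|\le M\|h^\lambda\|_1\Big\}.$$
Let $\tilde G$ have columns $\tilde g_i=\theta_0\theta_i\mathsf g_i$, and put $\tilde A(h;\xi)=(-\tilde Gh^\lambda,\ \tilde G^\top h^u)$. This requires one product with $h^u$, followed by one with $(\theta_ih_i^\lambda)_i$. Both blocks use the same matrix, so for every sample
$$\langle\tilde A(h;\xi),h\rangle=0. \tag{4}$$

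**Parameters.** For an accuracy $\varepsilon\in(0,C]$ and a failure probability $\beta\in(0,1)$, set
$$a=\frac\varepsilon9,\qquad\Gamma=\frac{C+\delta}a,\qquad T=\Big\lceil\ln\frac{22\Gamma^3}\beta\Big\rceil,\qquad\ell=\ln\frac{8m\Gamma}\beta,\qquad\tau=\frac a\ell,$$
$$M=2C+\delta\Big(\frac{28T\delta}a\Big)^{1/(p-1)},\qquad J=\Big\lceil\frac{24M}\tau\Big\rceil,\qquad\gamma=\frac1J,\qquad N=J(T-1).$$
Writing $\sigma^2=\delta^pM^{2-p}$, these choices give
$$M\ge2C,\qquad\tau\le a\le C,\qquad\gamma M\le\frac\tau{24},\qquad\sigma^2\le\frac{aM}{28T},\qquad\gamma\le\frac14 . \tag{5}$$

**Algorithm 1 (direction at $x$).**

1. Set $z_0=(0,\mathbf 1/m)$ and $\pi_0=0$. Draw $J$ samples and set $w_0=\gamma\sum_{j=1}^J\tilde A(z_0;\xi'_j)$.
2. For $s=0,\dots,N-1$, draw one sample $\xi_s$ and compute
$$\tilde z_s=Q(w_s+\pi_s),\qquad h_s=\tilde z_s-z_s,\qquad\pi_{s+1}=\gamma\tilde A(h_s;\xi_s),$$
$$z_{s+1}=z_s+\gamma h_s,\qquad w_{s+1}=w_s+\pi_{s+1}.$$
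3. Write $w_N=(v,y)$. Return $\hat d=v$ if $a<\|v\|\le2C$, and $\hat d=0$ otherwise.

If $\varepsilon>C$, the algorithm returns $0=d(0)$ without sampling, which is an $\varepsilon$-backward direction whenever $\|G\|\le C$.

**Algorithm 2 (IMSMD).** The inputs are $x_0$, $\beta\in(0,1)$, step sizes $\alpha_k\in(0,1/L]$ and accuracies $\varepsilon_k>0$. For $k=0,1,\dots$:

1. Compute $\hat d_k$ by Algorithm 1 at $x_k$, with accuracy $\varepsilon_k$ and failure probability $\beta/((k+1)(k+2))$.
2. If $\|\hat d_k\|\ge4\varepsilon_k$, set $x_{k+1}=x_k+\alpha_k\hat d_k$. Otherwise set $x_{k+1}=x_k$.

Besides its two products, each inner step uses $O(n+m)$ operations and memory.

## 4 Convergences

Assumption 3.2 holds throughout this section. Up to and including Corollary 4.1, the point $x$ is fixed and $G=\nabla F(x)$ satisfies $\|G\|\le C$. We first bound the error of the truncated products.

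**Lemma 4.1.** Fix $h$ and let $\zeta=(\zeta^v,\zeta^y)=\tilde A(h;\xi)-Ah$. Let $(X,c)$ be either $(\zeta^v,\|h^\lambda\|_1)$ or $(\zeta^y_i,\|h^u\|)$ for some $i$. Then
$$\|X\|\le\tfrac32Mc,\qquad\mathbb E\|X\|^2\le5\sigma^2c^2,\qquad\|\mathbb EX\|\le7\sigma^2c/M .$$
Moreover, for each fixed $\lambda\in\Delta^m$,
$$\mathbb E|\zeta|_\lambda^2\le\frac{5\sigma^2}{a\tau}\|h\|_Z^2,\qquad|Ah|^2_\lambda\le\frac{C^2}{a\tau}\|h\|_Z^2. \tag{6}$$

*Proof.* Truncation gives $\|X\|\le(M+C)c\le\frac32Mc$.

Let $n_i=\mathsf g_i-g_i$. If $\theta_i=0$, then $\|n_i\|>M/2$. If $\theta_0=0$, then $h^\lambda\neq0$ and $\sum_i|h_i^\lambda|\|n_i\|/\|h^\lambda\|_1>M/2$. By the inequalities of Jensen and Markov, each of these events has probability at most $(2\delta/M)^p$. Hence $\chi_i=1-\theta_0\theta_i$ satisfies
$$\mathbb E\chi_i\le\varrho:=2(2\delta/M)^p .$$

Since $\tilde g_i-g_i=(1-\chi_i)n_i-\chi_ig_i$,
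$$\mathbb E\|\tilde g_i-g_i\|^p\le\delta^p+C^p\varrho\le3\delta^p .$$
Since $\mathbb En_i=0$, Hölder's inequality gives
$$\|\mathbb E(\tilde g_i-g_i)\|=\|\mathbb E\chi_i(n_i+g_i)\|\le\delta\varrho^{1-1/p}+C\varrho\le(2\sqrt2+4)\frac{\sigma^2}M .$$

Now $\zeta^v=-\sum_ih_i^\lambda(\tilde g_i-g_i)$ and $\zeta_i^y=\langle\tilde g_i-g_i,h^u\rangle$. This proves the bound on $\mathbb EX$, and Minkowski's inequality gives $\mathbb E\|X\|^p\le3\delta^pc^p$. Therefore
$$\mathbb E\|X\|^2\le(\tfrac32Mc)^{2-p}\cdot3\delta^pc^p\le5\sigma^2c^2 .$$
Finally, (6) follows from the identity $\|h^\lambda\|_1^2/a+\|h^u\|^2/\tau=\|h\|_Z^2/(a\tau)$. ∎

The next lemma shows that $V$ decays geometrically despite the noise.

**Lemma 4.2.** $\mathbb EV(z_N,w_N)\le2(C+\delta)e^{1-T}$.

*Proof.* Let $\zeta_s=\tilde A(h_s;\xi_s)-Ah_s$. Adopt the conventions $\tilde z_{-1}=z_0$, $h_{-1}=0$ and $\zeta_{-1}=0$. Put
$$V_s=\mathbb EV(z_s,w_s),\quad P_s=\mathbb EV(\tilde z_s,w_s),\quad U_s=\mathbb EV(\tilde z_s,w_{s+1}),\quad D_s=\mathbb E\|h_s\|_Z^2 .$$
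All the variables involved are bounded, and $U_{-1}=V_0$.

*Step 1: one iteration.* By (4), $\langle w_{s+1}-w_s,\tilde z_s-z_s\rangle=0$. Hence
$$V(z_s,w_{s+1})-V(z_s,w_s)=V(\tilde z_s,w_{s+1})-V(\tilde z_s,w_s).$$
The function $V(\cdot,w_{s+1})$ is $1$-strongly convex, and $z_{s+1}=(1-\gamma)z_s+\gamma\tilde z_s$. Therefore
$$V_{s+1}\le(1-\gamma)(V_s+U_s-P_s)+\gamma U_s-\frac{\gamma(1-\gamma)}2D_s. \tag{7}$$

*Step 2: the prediction error.* We have $w_{s+1}=(w_s+\pi_s)+r_s$, where
$$r_s=\pi_{s+1}-\pi_s=\gamma\big(A(h_s-h_{s-1})+\zeta_s-\zeta_{s-1}\big).$$
Truncation and (5) give $\|\pi_s^y\|_\infty\le2\gamma M\le\tau/12$ for all $s$. Thus Lemma 2.2 yields $U_s\le\mathbb E|r_s|^2_{\tilde\lambda_s}$, where $\tilde z_s=(\tilde u_s,\tilde\lambda_s)$.

For $s\ge1$, the arguments of $Q$ at steps $s$ and $s-1$ differ by $2\pi_s-\pi_{s-1}$. The $y$-block of this vector has sup-norm at most $\tau/4$. So $\tilde\lambda_s\le e^{1/2}\tilde\lambda_{s-1}$ coordinatewise, and $|\zeta_{s-1}|^2_{\tilde\lambda_s}\le2|\zeta_{s-1}|^2_{\tilde\lambda_{s-1}}$.

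Both $h_s$ and $\tilde\lambda_s$ are determined before $\xi_s$ is drawn, so (6) applies conditionally. We obtain
$$U_s\le3\eta_1\,\mathbb E\|h_s-h_{s-1}\|_Z^2+15\eta_2\gamma\,(D_s+2D_{s-1}),$$
where, by (5),
$$\eta_1=\frac{\gamma^2C^2}{a\tau}\le\frac1{48^2},\qquad\eta_2=\frac{\gamma\sigma^2}{a\tau}\le\frac1{672}.$$
Next,
$$h_s-h_{s-1}=(\tilde z_s-Q(w_s))+(Q(w_s)-\tilde z_{s-1})-\gamma h_{s-1}.$$
By (3), $\mathbb E\|h_s-h_{s-1}\|_Z^2\le6P_s+6U_{s-1}+3\gamma^2D_{s-1}$. Since $18\eta_1\le\frac14$ and $9\eta_1+30\eta_2\le\frac1{16}$, it follows that
$$U_s\le\frac14(P_s+U_{s-1})+\frac\gamma{16}(D_s+D_{s-1}). \tag{8}$$

*Step 3: contraction.* Let $W_s=V_s+U_{s-1}+\frac\gamma4D_{s-1}$. Using (7) with $\gamma\le\frac14$, and then (8),
$$
\begin{aligned}
W_{s+1}&\le(1-\gamma)V_s+2U_s-\tfrac34P_s-\tfrac\gamma8D_s\\
&\le(1-\gamma)V_s+\tfrac12U_{s-1}+\tfrac\gamma8D_{s-1}\ \le\ (1-\gamma)W_s .
\end{aligned}
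$$
Hence $V_N\le e^{-\gamma N}W_0=2e^{1-T}V_0$.

Finally, $w_0=(v_0,0)$ and $z_0=(0,\mathbf 1/m)$. The entropy part of $V(z_0,w_0)$ vanishes, and its Euclidean part is at most $\|v_0\|$. Thus $V_0\le\mathbb E\|v_0\|\le\max_i\mathbb E\|\mathsf g_i\|\le C+\delta$. ∎

To bound the accumulated perturbation we use the Bernstein form of an inequality of Pinelis.

**Lemma 4.3** ([20], Theorem 3.4)**.** Let $X_1,\dots,X_S$ be martingale differences in a Euclidean space. Suppose that almost surely $\|X_s\|\le b$ and $\sum_s\mathbb E[\|X_s\|^2\mid\mathcal F_{s-1}]\le\Sigma^2$. Then for each $\ell>0$, with probability at least $1-2e^{-\ell}$,
$$\Big\|\sum_sX_s\Big\|\le\Sigma\sqrt{2\ell}+\tfrac23b\ell .$$

**Lemma 4.4.** Write $z_N=(u,\lambda)$ and $w_N=(v,y)$. With probability at least $1-\beta/2$,
$$\|v+G\lambda\|\le a,\qquad\|y-G^\top u\|_\infty\le a. \tag{9}$$

*Proof.* Since $z_N=\gamma Jz_0+\gamma\sum_sh_s$, the vector $w_N-Az_N$ is $\gamma$ times a sum of $JT$ errors. Conditionally on the past, each error satisfies Lemma 4.1 with $c\le2$.

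Consider either the $v$-block or one coordinate of the $y$-block. By (5), the conditional means contribute at most $14T\sigma^2/M\le a/2$. The centered terms have norm at most $6M$ and conditional second moment at most $20\sigma^2$. By Lemma 4.3 and (5), with probability at least $1-2e^{-\ell}$ they contribute at most
$$\sqrt{40\ell\gamma T\sigma^2}+4\gamma M\ell\le a\sqrt{40/672}+a/6\le a/2 .$$
A union bound finishes the proof, since $2(m+1)e^{-\ell}\le\beta/2$. ∎

We can now prove the main result.

**Theorem 4.1.** Suppose that Assumption 3.2 holds and $\|G\|\le C$. Let $0<\varepsilon\le C$ and $\beta\in(0,1)$. Algorithm 1 uses
$$S=JT\le\ell\left[\Big(\frac{252\,T\delta}\varepsilon\Big)^{p'}+\frac{450\,TC}\varepsilon\right]=\tilde O\left(\Big[\Big(\frac\delta\varepsilon\Big)^{p'}+\frac C\varepsilon\Big]\ln m\right) \tag{10}$$
samples and at most $2S$ products. With probability at least $1-\beta$, its output $\hat d$ is an $\varepsilon$-backward direction for $G$. In particular, $\|\hat d-d(G)\|\le\omega_G(\varepsilon)$ on this event.

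*Proof.* The count follows from $J\le25M\ell/a$.

By Lemma 4.2 and Markov's inequality, the bound
$$V(z_N,w_N)\le\frac{a^3}{2C^2} \tag{11}$$
fails with probability at most $4e\,\Gamma^3e^{-T}\le\beta/2$. Assume from now on that (9) and (11) hold. Then $\|v\|\le C+a\le2C$.

Suppose first that $\|v\|\le a$. Then $\hat d=0$ and $\|G\lambda\|\le2a$. Subtracting $G\lambda$ from each column of $G$ gives a matrix $G'$ with $G'\lambda=0$. So $d(G')=0$ and $\|G'-G\|\le\varepsilon$.

Now suppose that $\|v\|>a$, so that $\hat d=v$. Let $(\hat u,\hat\lambda)=Q(w_N)$. Then $\hat u=v/\|v\|$. By (3) and (11), $\|u-\hat u\|\le a/C$. With $t_i=\langle g_i,\hat u\rangle$, (9) therefore gives
$$|y_i-t_i|\le2a\qquad\text{for all }i. \tag{12}$$

*Step 1: the weights concentrate on nearly active objectives.* Let $I=\{i:y_i\ge\max_jy_j-2a\}$. For $i\notin I$ we have $\hat\lambda_i\le e^{-2a/\tau}=e^{-2\ell}$. Apply the variational inequality
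$$\langle\lambda,\phi\rangle\le\mathrm{KL}(\lambda\|\hat\lambda)+\ln\sum_i\hat\lambda_ie^{\phi_i}$$
to $\phi_i=\ell\,\mathbf 1\{i\notin I\}$. Together with (3), it gives
$$\ell\sum_{i\notin I}\lambda_i\le\frac{V(z_N,w_N)}\tau+me^{-\ell}.$$
Since $\ell\ge1$ and $\ell\tau=a$,
$$\sum_{i\notin I}\lambda_i\le\frac{a^2}{2C^2}+\frac1{8\Gamma}\le\frac aC .$$
Move this mass to any index of $I$. The resulting $\lambda'\in\Delta^m$ is supported on $I$ and satisfies $\|\lambda'-\lambda\|_1\le2a/C$. By (9),
$$\|v+G\lambda'\|\le3a. \tag{13}$$

*Step 2: construction of $G'$.* By (12), $t_j\le t_i+6a$ for all $i\in I$ and $j\in[m]$. Let $\bar t=\sum_i\lambda'_it_i$, and define
$$c_i=\begin{cases}t_i-\bar t,&i\in I,\\ \max\{t_i-\bar t,0\},&i\notin I.\end{cases}$$
Then $|c_i|\le6a$, $c_i\ge t_i-\bar t$ and $\sum_i\lambda_i'c_i=0$. Put
$$g_i'=g_i-(v+G\lambda')-c_i\hat u .$$
By (13), $\|G'-G\|\le9a=\varepsilon$. Moreover $G'\lambda'=-v$, and for every $i$,
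$$\langle g_i',v\rangle=\|v\|\,\big(t_i-\|v\|-\bar t-c_i\big)\le-\|v\|^2 .$$
By (1), $v=d(G')$. ∎

The following consequence is directly comparable with [1, Theorem 4.1].

**Corollary 4.1.** In Theorem 4.1, take $\beta=\varepsilon^2/(9C^2)$. Then
$$\mathbb E\|\hat d-d(G)\|^2\le\omega_G(\varepsilon)^2+\varepsilon^2 .$$
If $p=2$ and $C,\delta\le C_f$, then for every budget of $S\ge2$ samples one can choose $\varepsilon$, independently of $G$, so that
$$\mathbb E\|\hat d-d(G)\|^2=\tilde O\left(C_f^2\min\left\{\kappa(G)^2\,\frac{\ln m}S,\ \sqrt{\frac{\ln m}S}\right\}\right).$$

*Proof.* The error never exceeds $3C$, so the failure event contributes at most $9C^2\beta=\varepsilon^2$. The same bound holds for $\varepsilon>C$, where the algorithm cannot fail.

By (10), a budget $S$ permits $\varepsilon=\tilde O(\delta\sqrt{\ln m/S}+C\ln m/S)$. For $S\ge\ln m$ this is $\tilde O(C_f\sqrt{\ln m/S})$, and Lemma 2.1 gives the claim. For $S<\ln m$ the bound $9C^2$ suffices. ∎

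We turn to the outer iteration. Write $d_k=d(\nabla F(x_k))$ and $\Delta_f=\min_i\,(f_i(x_0)-\inf f_i)$.

**Theorem 4.2.** Suppose that Assumptions 3.1 and 3.2 hold. With probability at least $1-\beta$, Algorithm 2 satisfies the following for all $k$ and $K$.

(a) The vector $\hat d_k$ is an $\varepsilon_k$-backward direction for $\nabla F(x_k)$.

(b) $f_i(x_{k+1})\le f_i(x_k)$ for all $i$.

(c) $\displaystyle\sum_{k<K}\alpha_k\|d_k\|^2\le7\Delta_f+25\sum_{k<K}\alpha_k\varepsilon_k^2$.

*Proof.* Suppose that (a) holds at iteration $k$. If $\|\hat d_k\|\ge4\varepsilon_k$, then (1) gives
$$\langle\nabla f_i(x_k),\hat d_k\rangle\le-\|\hat d_k\|^2+\varepsilon_k\|\hat d_k\|\le-\tfrac34\|\hat d_k\|^2 .$$
Also $\|d_k\|\le\frac54\|\hat d_k\|$ by (2). Smoothness and $\alpha_k\le1/L$ then yield, for all $i$,
$$f_i(x_k)-f_i(x_{k+1})\ge\frac{\alpha_k}4\|\hat d_k\|^2\ge\frac{4\alpha_k}{25}\|d_k\|^2. \tag{14}$$
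If $\|\hat d_k\|<4\varepsilon_k$, then $x_{k+1}=x_k$, and $\|d_k\|\le5\varepsilon_k$ by (2). In both cases (b) holds.

Consequently, as long as no call has failed, $F(x_k)\le F(x_0)$ and Theorem 4.1 applies to the next call. The probability of any failure is at most $\sum_k\beta/((k+1)(k+2))=\beta$. Summing the two cases over $k$, for an index $i$ attaining $\Delta_f$, proves (c). ∎

**Corollary 4.2.** Take $\alpha_k=1/L$ in Theorem 4.2.

(a) Let $p=2$, $\delta\le C$ and $\varepsilon_k=C/\sqrt K$. Then each of the first $K$ iterations uses $\tilde O(K\ln m)$ samples, and with probability at least $1-\beta$,
$$\frac1K\sum_{k<K}\|d_k\|^2\le\frac{7L\Delta_f+25C^2}K .$$

(b) Let $\varepsilon_k=\varepsilon\le C$. Stop at the first iteration that does not move, or after $\lfloor L\Delta_f/(4\varepsilon^2)\rfloor+1$ iterations. With probability at least $1-\beta$, the final point is $5\varepsilon$-stationary. The total number of samples and products is
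$$\tilde O\left(\Big(1+\frac{L\Delta_f}{\varepsilon^2}\Big)\Big[\Big(\frac\delta\varepsilon\Big)^{p'}+\frac C\varepsilon\Big]\ln m\right).$$

*Proof.* Part (a) follows from Theorem 4.2(c) and (10). In part (b), every move lowers each objective by at least $4\varepsilon^2/L$, by (14). So an iteration without a move occurs within the stated limit, and there $\|d_k\|\le5\varepsilon$. The count follows from (10). ∎

In the setting of [1], $\|d_k\|\le C_f$ always. Choosing $\beta=1/(2K)$ in part (a) then gives the rate $O(1/K)$ in expectation as well.

The constant $\kappa(\nabla F(x_k))$ depends on the random iterate. On a fixed horizon it can be replaced by constants of the exact MGDA trajectory.

**Corollary 4.3.** Let $\varepsilon_k=\varepsilon$. Let $x_0^*=x_0$ and $x^*_{k+1}=x_k^*+\alpha_kd(\nabla F(x_k^*))$. Put $\kappa_k=\kappa(\nabla F(x_k^*))$ and $B_k=\prod_{j<k}(5+\kappa_j)$. On the event of Theorem 4.2, for all $k$,
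$$\|x_k-x_k^*\|\le B_k\varepsilon/L,\qquad\|\hat d_k-d_k\|\le2\kappa_kB_k\varepsilon .$$

*Proof.* Let $b_k=\varepsilon+L\|x_k-x_k^*\|$. Both $\hat d_k$ and $d_k$ are $b_k$-backward directions for $\nabla F(x_k^*)$. By Lemma 2.1, both lie within $\kappa_kb_k$ of $d(\nabla F(x_k^*))$. The direction actually applied differs from $\hat d_k$ by at most $4\varepsilon$. Hence $b_{k+1}\le b_k+\kappa_kb_k+4\varepsilon\le(5+\kappa_k)b_k$, and so $b_k\le B_k\varepsilon$. ∎

The constants $B_k$ grow at least exponentially in $k$, but they do not depend on $\varepsilon$. For $p=2$, a fixed problem and a fixed horizon, all squared errors in the directions and iterates are therefore $\tilde O(\ln m/S)$.

## 5 MOO Problems with Preferences

Let $f_0=\sum_i\varpi_if_i$ with $\varpi\ge0$, and let $\mu\ge0$. The subproblem with preferences considered in [1, 5] is
$$\min_d\ \max_i\ \langle\nabla f_i(x)+\mu\nabla f_0(x),d\rangle+\tfrac12\|d\|^2 .$$
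Its solution is $d(\nabla F^\mu(x))$, where $F^\mu=(f_i+\mu f_0)_{i\in[m]}$.

**Theorem 5.1.** Suppose that Assumptions 3.1 and 3.2 hold for $F$. Then all results of Section 4 hold for $F^\mu$, with $L$ and $\delta$ multiplied by $1+\mu\|\varpi\|_1$, and with $C$ and $\Delta_f$ defined from $F^\mu$. Each inner step still needs one sample and two products with $\nabla F(x;\xi)$.

*Proof.* The components of $F^\mu$ are bounded below. The triangle and Minkowski inequalities give the new values of $L$ and $\delta$. Since $\nabla F^\mu(x;\xi)=\nabla F(x;\xi)(\mathrm{Id}+\mu\varpi\mathbf 1^\top)$, a product with this matrix costs one product with $\nabla F(x;\xi)$ and $O(m)$ further operations. ∎

## 6 Lower Bounds

In this section a method may observe entire stochastic Jacobians and use unlimited memory and computation.

### 6.1 The direction at a given Jacobian

The first bound is a two-point local minimax bound in the sense of [21]. It uses the standard rare-event construction from mean estimation [22].

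**Theorem 6.1.** Let $G$ be any Jacobian, $0<\varepsilon\le\delta/4$, $0<\beta<1/2$, and
$$S\le\frac12\Big(\frac\delta{2\varepsilon}\Big)^{p'}\ln\frac1{2\beta}.$$
There are two sampling laws satisfying Assumption 3.2, with means $G$ and $G'$ and with $\|G'-G\|\le\varepsilon$, that have the following property. For every estimator based on $S$ samples, under at least one of the two laws its direction error is at least $\omega_G(\varepsilon)/2$ with probability at least $\beta$.

*Proof.* Choose $G'$ attaining $\omega_G(\varepsilon)$, and put $\rho=(2\varepsilon/\delta)^{p'}\le1/4$. The first law always returns $G$. The second returns $G+(G'-G)/\rho$ with probability $\rho$, and $G$ otherwise. It has mean $G'$, and each column has $p$-th central moment at most
$$\varepsilon^p(\rho^{1-p}+1)\le2\varepsilon^p\rho^{1-p}\le\delta^p .$$

Under either law, all $S$ samples equal $G$ with probability at least $(1-\rho)^S\ge e^{-2\rho S}\ge2\beta$. Every output is at distance at least $\omega_G(\varepsilon)/2$ from $d(G)$ or from $d(G')$. Given these samples, one of the two alternatives has conditional probability at least $1/2$. ∎

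For comparison, Algorithm 1 has error at most $\omega_G(\varepsilon)$ under every admissible law with mean $G$. Taking $C\ge\|G\|+\varepsilon$, it has error at most $2\omega_G(2\varepsilon)$ under every admissible law with mean within $\varepsilon$ of $G$. Once $\varepsilon$ is small enough that $C/\varepsilon\le(\delta/\varepsilon)^{p'}$, its sample size exceeds the threshold of Theorem 6.1 only by logarithmic factors.

The constant in the $1/S$ rate must depend on $G$. For $\varepsilon\le1/2$, take $g_1=(1,\sqrt\varepsilon/2)$ and $g_2=(1,-\sqrt\varepsilon/2)$. Replacing $g_1$ by $g_1'=(1-\varepsilon,\sqrt\varepsilon/2)$ changes the direction from $(-1,0)$ to $-g_1'$, by (1). Hence $\omega_G(\varepsilon)\ge\sqrt\varepsilon/2$. For $p=2$, Theorem 6.1 then shows that no estimator improves on the order $S^{-1/2}$ uniformly in $G$.

### 6.2 The total number of samples

For $p=2$, the term $L\Delta_f\delta^2\varepsilon^{-4}$ is necessary even for one objective [23]. We show that following the steepest direction costs an additional factor $\ln m$.

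**Theorem 6.2.** Let $n=1$, $0<\varepsilon\le\delta/12$ and $\varepsilon^2\le L\Delta/340$. Consider a method that draws at most $\mathcal N$ samples at adaptively chosen points and outputs a finite sequence
$$x_0=0,\qquad x_{k+1}=x_k+\alpha_k\hat d_k,\qquad0\le\alpha_k\le1/L .$$
Call a run successful if every $\hat d_k$ is an $\varepsilon$-backward direction at $x_k$ and the last point is $5\varepsilon$-stationary. Suppose the method succeeds with probability at least $7/8$ on every problem that satisfies Assumptions 3.1 and 3.2 and has $f_i(0)-\inf f_i\le\Delta$ for all $i$. Then
$$\mathcal N\ge\frac1{16}\Big\lfloor\frac{L\Delta}{340\,\varepsilon^2}\Big\rfloor\Big(\frac\delta{6\varepsilon}\Big)^{p'}\ln m .$$

*Proof.* *The problems.* Put $X=\Delta/(20\varepsilon)$ and define $f$ by
$$f'(x)=\min\{0,\ -10\varepsilon+L\max\{x-X,0\}\}.$$
Then $f(0)-\inf f=\Delta/2+50\varepsilon^2/L\le\Delta$.

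Place $n_c=\lfloor L\Delta/(340\varepsilon^2)\rfloor$ disjoint half-open cells of length $17\varepsilon/L$ in $[0,X]$. Let $\phi_j$ vanish outside cell $j$, equal $1$ on its central plateau of length $11\varepsilon/L$, and be linear in between. In problem $0$, all objectives equal $f$. In problem $(i,j)$, the derivative of objective $i$ is changed to $f'+3\varepsilon\phi_j$. All these problems satisfy the smoothness and gap conditions.

Put $\rho=(6\varepsilon/\delta)^{p'}\le1/4$. The sampled derivative of objective $l$ is $f'(x)+3\varepsilon(1-b_l/\rho)$, where the $b_l$ are independent Bernoulli variables. They have mean $\rho$, except that in problem $(i,j)$ the variable $b_i$ has mean $\rho(1-\phi_j(x))$. The samples are unbiased, and their $p$-th central moments are at most $2(3\varepsilon)^p\rho^{1-p}\le\delta^p$.

*Reduction to testing.* On $(-\infty,X]$ the exact direction is $\min_l|f_l'|\in[7\varepsilon,10\varepsilon]$, and every $\varepsilon$-backward direction is within $\varepsilon$ of it. A successful run must therefore pass $X$, using steps of length at most $11\varepsilon/L$ until it does. In particular it visits every plateau.

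Let $\mathcal A$ be the event that $\hat d_k\ge9\varepsilon$ whenever $x_k\le X$. In problem $0$, success implies $\mathcal A$. In problem $(i,j)$, success excludes $\mathcal A$, because $\hat d_k\le8\varepsilon$ on plateau $j$.

Choose a cell $j$ that receives at most $\mathcal N/n_c$ queries in expectation in problem $0$. Let $t=\lfloor8\mathcal N/n_c\rfloor$. Let $\mathcal A'$ be the event that $\mathcal A$ holds and cell $j$ receives at most $t$ queries. By Markov's inequality, $\mathbb P_0(\mathcal A')\ge3/4$. On the other hand, $\mathbb P_{(i,j)}(\mathcal A')\le1/8$ for every $i$.

*The testing bound.* Let $Y_1,Y_2,\dots$ be independent vectors with independent Bernoulli$(\rho)$ coordinates, except that coordinate $i$ is zero in problem $(i,j)$. For the $r$-th query in cell $j$, made at a point $x$, use $b=Y_r$ with probability $\phi_j(x)$. In all other cases use a fresh vector of independent Bernoulli$(\rho)$ variables. This reproduces the sampling laws of problems $0$ and $(i,j)$. The event $\mathcal A'$ depends only on $Y_1,\dots,Y_t$ and on independent randomness whose law is the same in all these problems.

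Let $\mathcal L_i$ be the likelihood ratio of $(Y_1,\dots,Y_t)$ in problem $(i,j)$ relative to problem $0$. It equals $(1-\rho)^{-t}$ if coordinate $i$ vanishes in all $t$ vectors, and zero otherwise. Under $\mathbb P_0$ the $\mathcal L_i$ are independent, with mean $1$ and variance $(1-\rho)^{-t}-1$. Therefore
$$\frac58\le\frac12\,\mathbb E_0\Big|\frac1m\sum_i\mathcal L_i-1\Big|\le\frac12\sqrt{\frac{(1-\rho)^{-t}-1}m}.$$
It follows that $e^{2\rho t}\ge(1-\rho)^{-t}\ge m$. Hence $\mathcal N\ge n_ct/8\ge n_c\ln m/(16\rho)$. ∎

The same proof applies if success is defined by $|\hat d_k-d_k|\le\varepsilon$ in place of the backward condition. The method of Corollary 4.2(b), with $\beta=1/8$, belongs to the class in Theorem 6.2 and matches its bound in the leading term, up to logarithms that do not involve $m$.

## 7 Conclusion

Applying stochastic products only to increments lets a one-sample mirror method return the exact steepest direction of a nearby Jacobian. This improves the squared direction error of [1] from order $S^{-1/2}$ to $\tilde O(1/S)$ at every point, reduces the dependence on $m$ in the sample size to a logarithm, and gives a monotone outer method with rate $O(1/K)$.

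The optimality in Theorem 6.1 is specific to the Jacobian but worst-case over the noise law. We do not claim that the lower-order term $C/\varepsilon$ or the powers of $T$ are optimal. The method requires knowledge of $p$ and of bounds on $L$, $C$ and $\delta$. Its constants have not been tuned, and we have not tested it numerically.
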